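\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\newcommand{\vep}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PSCA}{P^{\scriptscriptstyle\rm SCA}}
\newcommand{\piG}{\pi^{\scriptscriptstyle\rm G}}
\newcommand{\TV}{{\scriptscriptstyle\rm TV}}
\newcommand{\qvec}{\boldsymbol{q}}
\newcommand{\sigmavec}{\boldsymbol{\sigma}}
\newcommand{\tauvec}{\boldsymbol{\tau}}

\begin{document}
\title{\textbf{Stochastic cellular automata:\\ rapid mixing by covering an interval}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with two parallel spin-flip dynamics used to minimize Ising Hamiltonians, the stochastic cellular automata (SCA) and the $\vep$-SCA. Fukushima-Kimura, Kamijima, Kawamura and Sakai showed by path coupling that the $\vep$-SCA mixes in logarithmic time at high temperature. We prove their theorem, with the same hypothesis and constants, from one observation: two copies driven by the same random thresholds give different values to an updated spin only if its threshold falls between their local fields. No transportation metric, path coupling theorem or computation of single-flip influences is needed, and the argument also covers the SCA. We then give a short, self-contained proof that simulated annealing for the SCA converges under logarithmic cooling.
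\end{abstract}

\section{Introduction}\label{sec:intro}

Many hard combinatorial problems can be encoded as the search for a ground state of an Ising model \cite{l14}. Simulated annealing carries out this search with a Markov chain at decreasing temperature, and its classical theory \cite{gg84,h88} is usually applied to chains that change one spin per step. Parallel hardware favors chains that update many spins at once \cite{osky19}, and one would like convergence guarantees for them that are easy to verify.

Let $G=(V,E)$ be a finite simple graph, let $J=(J_{x,y})_{x,y\in V}$ be a real symmetric matrix that vanishes off the edges (in particular, $J_{x,x}=0$), and let $h=(h_x)_{x\in V}$ be real. For $\sigmavec\in\{-1,+1\}^V$, the Hamiltonian and the cavity fields are
\begin{equation}\label{eq:H}
H(\sigmavec)=-\frac12\,\sigmavec\cdot J\sigmavec-h\cdot\sigmavec,
\qquad
\tilde h_x(\sigmavec)=h_x+\sum_{y\in V}J_{x,y}\sigma_y .
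\end{equation}
We write $\mathrm{GS}$ for the set of minimizers of $H$ and $\piG_\infty$ for the uniform distribution on it.

The SCA \cite{dss12,SCA21}, with inverse temperature $\beta\ge0$ and pinning parameters $q_x\ge0$, resamples all spins independently according to
\begin{equation}\label{eq:SCA}
\PSCA_{\beta,\qvec}(\sigmavec,\tauvec)=\prod_{x\in V}
\frac{e^{\frac\beta2(\tilde h_x(\sigmavec)+q_x\sigma_x)\tau_x}}
{2\cosh\big(\frac\beta2(\tilde h_x(\sigmavec)+q_x\sigma_x)\big)} .
\end{equation}
The $\vep$-SCA \cite{SCA21,FKKS} has no pinning. It selects each vertex independently with probability $\vep\in(0,1]$ and resamples the selected spins, so its kernel is
\begin{equation}\label{eq:eSCA}
P_{\beta,\vep}(\sigmavec,\tauvec)=\prod_{x\in V}
\bigg((1-\vep)\mathbf 1_{\{\tau_x=\sigma_x\}}
+\vep\,\frac{1+\tau_x\tanh\big(\frac\beta2\tilde h_x(\sigmavec)\big)}2\bigg).
\end{equation}
Either kernel $P$ has positive entries, hence a unique stationary distribution $\pi$. With $\|\mu-\nu\|_\TV=\max_A|\mu(A)-\nu(A)|$ and $\delta\in(0,1)$, the mixing time $t_{\rm mix}(\delta)$ is the least $t$ such that $\|P^t(\sigmavec,\cdot)-\pi\|_\TV\le\delta$ for all $\sigmavec$.

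The main theorem of Fukushima-Kimura, Kamijima, Kawamura and Sakai \cite[Theorem 2.2]{FKKS} bounds the mixing time of the $\vep$-SCA at high temperature. Its proof, like that of the corresponding bound for the SCA \cite{SCA21}, rests on the path coupling theorem of Bubley and Dyer \cite{bd97}, \cite[Chapter 14]{lp17}. The bound can also be derived from the older ergodicity criterion of Vasershtein and Dobrushin \cite{v69,d71}, and this is the simplest earlier route we know.

Here we prove the theorem directly. The ingredients are classical. The vertex-by-vertex induction on disagreement probabilities goes back to \cite{v69}, and a common-noise coupling was applied to the mean-field SCA in \cite[Section 3.2]{dss12}. Writing a spin update as a comparison with a random threshold is standard for Little's neural network model \cite{l74}; see, e.g., \cite{bbv}. What shortens the proof is that, in this representation, the whole one-step estimate is a union bound over intervals, valid for an arbitrary pair of configurations and already giving the required constant.

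\section{Mathematical results}\label{sec:MT}

We keep the numbering of \cite{FKKS}, so the main statement is Theorem~\ref{thm:emixing}. Theorems~\ref{thm:mixing} and~\ref{thm:SA} are quoted there from \cite{SCA21}, and we prove them too. None of the proofs uses a result from those papers.

\begin{thm}[Mixing time of the SCA \cite{SCA21}]\label{thm:mixing}
Let $q_x\ge0$ for all $x\in V$, and suppose that
\begin{equation}
r\equiv\max_{x\in V}\bigg(\tanh\frac{\beta q_x}2+\sum_{y\in V}\tanh\frac{\beta|J_{x,y}|}2\bigg)<1 .
\end{equation}
Then the SCA satisfies\footnote{In the degenerate case $r=0$, the right-hand side of \eqref{eq:tmix} is read as its limit as $r\downarrow0$, which is $1$.}
\begin{equation}\label{eq:tmix}
t_{\rm mix}(\delta)\le\bigg\lceil\frac{\log|V|-\log\delta}{\log(1/r)}\bigg\rceil .
\end{equation}
\end{thm}

\begin{thm}[Mixing time of the $\vep$-SCA \cite{FKKS}]\label{thm:emixing}
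Let $\vep\in(0,1]$, and suppose that
\begin{equation}\label{eq:r}
r\equiv(1-\vep)+\vep\max_{x\in V}\sum_{y\in V}\tanh\frac{\beta|J_{x,y}|}2<1 .
\end{equation}
Then the $\vep$-SCA satisfies \eqref{eq:tmix}.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:emixing}]
Let $Z$ have distribution function $(1+\tanh z)/2$. Its density $1/(2\cosh^2z)$ decreases in $|z|$, so among intervals of a given length the centered one is the most likely. Thus, for every interval $I$ of length $\ell$,
\begin{equation}\label{eq:interval}
\Prob(Z\in I)\le\Prob(|Z|\le\ell/2)=\tanh(\ell/2).
\end{equation}
By \eqref{eq:eSCA}, a selected vertex $x$ can be updated by drawing a fresh copy of $Z$, its threshold, and taking the spin $+1$ exactly when $Z\le\frac\beta2\tilde h_x(\sigmavec)$. Run two chains, from $X_0=\sigmavec$ and $Y_0\sim\pi$, with the same selections and thresholds, drawn independently of $Y_0$. Let $D_t$ be the set of vertices where $X_t$ and $Y_t$ differ.

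An unselected vertex belongs to $D_{t+1}$ only if it belongs to $D_t$. A selected vertex $x$ belongs to $D_{t+1}$ only if its threshold falls between $\frac\beta2\tilde h_x(X_t)$ and $\frac\beta2\tilde h_x(Y_t)$. This gap has length at most $\sum_{y\in D_t}\beta|J_{x,y}|$, so it is covered by intervals of lengths $\beta|J_{x,y}|$, one for each $y\in D_t$. By \eqref{eq:interval},
\begin{equation}\label{eq:step}
\Prob(x\in D_{t+1}\mid X_t,Y_t)\le(1-\vep)\mathbf 1_{\{x\in D_t\}}
+\vep\sum_{y\in V}\mathbf 1_{\{y\in D_t\}}\tanh\frac{\beta|J_{x,y}|}2 .
\end{equation}
Taking expectations gives $\max_x\Prob(x\in D_{t+1})\le r\max_x\Prob(x\in D_t)$. Since $Y_t\sim\pi$,
\begin{equation}\label{eq:decay}
\|P_{\beta,\vep}^t(\sigmavec,\cdot)-\pi\|_\TV\le\Prob(X_t\ne Y_t)
\le\sum_{x\in V}\Prob(x\in D_t)\le|V|\,r^t,
\end{equation}
which is at most $\delta$ when $t$ is the right-hand side of \eqref{eq:tmix}.
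\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
The proof above did not use $J_{x,x}=0$. Apply it with $\vep=1$ and $J_{x,x}=q_x$, which turns \eqref{eq:eSCA} into \eqref{eq:SCA}.
\end{proof}

The remaining theorem is independent of the first two and concerns a temperature that decreases in time. The idea of our proof is to leave the stationary measures unnormalized. They then decrease pointwise to $\piG_\infty$, and transition kernels preserve pointwise inequalities.

\begin{thm}[Simulated annealing \cite{SCA21}]\label{thm:SA}
Let $\lambda$ be the largest eigenvalue of $-J$, and suppose that $q_x\ge\lambda/2$ for all $x\in V$. Put $\Gamma_x=q_x+|h_x|+\sum_y|J_{x,y}|$ and $\beta_t=(\log t)/\Gamma$, where $\Gamma=\sum_x\Gamma_x>0$. Then, for every integer $j\ge1$,
\begin{equation}
\lim_{t\to\infty}\sup_\mu\big\|\mu\PSCA_{\beta_j,\qvec}\PSCA_{\beta_{j+1},\qvec}
\cdots\PSCA_{\beta_t,\qvec}-\piG_\infty\big\|_\TV=0,
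\end{equation}
where $\mu$ ranges over all initial distributions.
\end{thm}

\begin{proof}
Write $P_t=\PSCA_{\beta_t,\qvec}$. By \eqref{eq:SCA}, the row $P_t(\sigmavec,\cdot)$ is proportional to $e^{-\beta_tK(\sigmavec,\cdot)}$, where $K$ is the symmetric function
\[
K(\sigmavec,\tauvec)=-\frac12\,\sigmavec\cdot J\tauvec-\frac12\,h\cdot(\sigmavec+\tauvec)
+\frac12\sum_{x}q_x(1-\sigma_x\tau_x)-\min H .
\]

We first show that $K\ge0$ and find its zeros. Let $m=(\sigmavec+\tauvec)/2$, $d=(\sigmavec-\tauvec)/2$ and $D=\{x:\sigma_x\ne\tau_x\}$. With $H(m)$ given by the formula in \eqref{eq:H},
\begin{equation}\label{eq:K}
K(\sigmavec,\tauvec)=\Big[H(m)-\min H\Big]+\Big[\frac12\,d\cdot Jd+\sum_xq_xd_x^2\Big].
\end{equation}
The first bracket is non-negative because $H(m)$ is the average of $H$ over the configurations that agree with $\sigmavec$ off $D$. The second is non-negative because $d\cdot Jd\ge-\lambda\sum_xd_x^2$.

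Suppose that $K(\sigmavec,\tauvec)=0$. Then all the configurations in that average, including $\sigmavec$, are ground states. So $H$ is constant as a multilinear polynomial in the spins on $D$, which means that $J_{x,y}=0$ and $\tilde h_x(\sigmavec)=0$ for $x,y\in D$. The second bracket now equals $\sum_{x\in D}q_x$, so $q_x=0$ on $D$. If $D\ne\emptyset$, this forces $\lambda\le0$, and hence $J=0$, since $J$ is symmetric with trace zero. In all cases $D\subset V_0\equiv\{x:\Gamma_x=0\}$. Conversely, $K$ does not depend on the spins in $V_0$, and $K(\sigmavec,\sigmavec)=H(\sigmavec)-\min H$. Therefore $K(\sigmavec,\tauvec)=0$ if and only if $\sigmavec\in\mathrm{GS}$ and $D\subset V_0$.

It follows that the measures
\[
w_t(\sigmavec)=\frac1{2^{|V_0|}|\mathrm{GS}|}\sum_{\tauvec}e^{-\beta_tK(\sigmavec,\tauvec)}
\]
decrease pointwise to $\piG_\infty$, and that their total masses $W_t$ decrease to $1$. The symmetry of $K$ gives $w_tP_t=w_t$, so $w_tP_{t+1}\ge w_{t+1}P_{t+1}=w_{t+1}$. By induction,
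\begin{equation}\label{eq:monotone}
w_kP_k\cdots P_t\ge w_t\ge\piG_\infty\qquad(k\le t).
\end{equation}
The probability measure $(w_k/W_k)P_k\cdots P_t$ thus dominates $\piG_\infty/W_k$, and so lies within distance $1-1/W_k$ of $\piG_\infty$.

Finally, the factor at $x$ in \eqref{eq:SCA} is at least $1/(1+e^{\beta\Gamma_x})\ge e^{-\beta\Gamma_x}/2$, so every entry of $P_s$ is at least $2^{-|V|}/s$. Hence $P_s$ is a mixture of the uniform kernel, with weight $1/s$, and another kernel, and it contracts total variation distances by the factor $1-1/s$. The product of these factors over $k\le s\le t$ is $(k-1)/t$. Applying this to $\mu P_j\cdots P_{k-1}$ and $w_k/W_k$, we obtain
\begin{equation}
\|\mu P_j\cdots P_t-\piG_\infty\|_\TV\le\frac{k-1}t+1-\frac1{W_k}\qquad(j<k\le t).
\end{equation}
Take the supremum over $\mu$, let $t\to\infty$, and then let $k\to\infty$.
\end{proof}

\section{Discussion}

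Let us compare the proof of Theorem~\ref{thm:emixing} with the two earlier routes. Both pass through the single-flip influences
\[
c_{x,y}=\max_{\sigmavec}|p(\sigmavec,x)-p(\sigmavec^y,x)|,
\]
where $p(\sigmavec,x)$ is the probability that the new spin at $x$ is $+1$, and $\sigmavec^y$ is $\sigmavec$ with the spin at $y$ reversed. One treats $x=y$ and $x\ne y$ separately, the latter by the inequality $|\tanh(a+b)-\tanh(a-b)|\le2\tanh|b|$. One must then pass from single flips to arbitrary pairs of configurations. In \cite{FKKS} this is done by path coupling, which requires the transportation metric and its triangle inequality, proved by gluing couplings. The Dobrushin--Vasershtein argument instead telescopes $p(\cdot,x)$ along a sequence of flips and iterates the resulting inequality under the condition $\max_x\sum_yc_{x,y}<1$.

Our proof shares that last iteration, and replaces the steps before it by the covering of one interval. The bound \eqref{eq:interval} is equivalent to the above inequality for $\tanh$, but in this form it is read off the shape of a density. The covering step is the familiar subadditivity of L\'evy's concentration function. We therefore claim a more direct proof, not a new coupling principle, and the saving is larger relative to \cite{FKKS} than relative to the classical criterion.

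The union bound does not weaken the exponential rate in general. If $G$ is a single edge $\{x,y\}$ with $J_{x,y}>0$ and $h=0$, then $\sigma_x+\sigma_y$ is an eigenfunction of $P_{\beta,\vep}$ whose eigenvalue is the number $r$ in \eqref{eq:r}. It takes values in $[-2,2]$, has stationary mean zero, and has mean $2r^t$ at time $t$ when both spins start at $+1$. For this initial state, the left-hand side of \eqref{eq:decay} is at least $r^t/2$.

As for Theorem~\ref{thm:SA}, the function $K$ (up to a constant) and the Doeblin bound on the entries of $P_s$ are taken from \cite{SCA21}. The fact that $q_x\ge\lambda/2$ makes $K$ attain its minimum on the diagonal is due to Okuyama et al.\ \cite{osky19}, and \eqref{eq:K} reproves it. The argument in \cite{SCA21} differentiates the normalized weights in $\beta$, shows that the distances between successive stationary distributions are summable, and invokes a strong ergodicity theorem for inhomogeneous chains. Inequality \eqref{eq:monotone} replaces these three steps. Unnormalized invariant measures that are monotone in time have been used before in the study of inhomogeneous chains; see \cite{m24} and its references for the non-decreasing case.

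\section{Conclusion}

The mixing time bounds for the $\vep$-SCA and the SCA follow, with their original hypotheses and constants, from the probability that a random threshold falls in an interval. The annealing theorem for the SCA, as stated in \cite{FKKS}, follows from a Doeblin bound and the monotonicity of the unnormalized stationary measures.

The second argument uses an explicit formula for those measures, so it gives no annealing theorem for the $\vep$-SCA with $\vep<1$. Nor does it treat faster cooling. For finite-horizon schedules and refined pinning conditions for the SCA, we refer to the recent work \cite{fs26}.

\begin{thebibliography}{99}

\bibitem{bbv}
D.~Boll\'e, J.~Busquets Blanco and T.~Verbeiren: The signal-to-noise analysis of the Little--Hopfield model revisited; arXiv:cond-mat/0307499 (2003).

\bibitem{bd97}
R.~Bubley and M.~Dyer: Path coupling: a technique for proving rapid mixing in Markov chains; \emph{Proc.\ 38th IEEE Symposium on Foundations of Computer Science}, 223--231 (1997).

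\bibitem{dss12}
P.~Dai Pra, B.~Scoppola and E.~Scoppola: Sampling from a Gibbs measure with pair interaction by means of PCA; \emph{J.\ Stat.\ Phys.} \textbf{149}, 722--737 (2012); arXiv:1201.5756.

\bibitem{d71}
R.~L.~Dobrushin: Markov processes with a large number of locally interacting components: existence of a limit process and its ergodicity; \emph{Problemy Peredachi Informatsii} \textbf{7}(2), 70--87 (1971).

\bibitem{SCA21}
B.~H.~Fukushima-Kimura, S.~Handa, K.~Kamakura, Y.~Kamijima, K.~Kawamura and A.~Sakai: Mixing time and simulated annealing for the stochastic cellular automata; arXiv:2007.11287 (version dated June 2022).

\bibitem{FKKS}
B.~H.~Fukushima-Kimura, Y.~Kamijima, K.~Kawamura and A.~Sakai: Stochastic optimization: Glauber dynamics versus stochastic cellular automata; \emph{Trans.\ Inst.\ Systems, Control and Information Engineers} \textbf{36}(1), 9--16 (2023); arXiv:2211.06809.

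\bibitem{fs26}
B.~H.~Fukushima-Kimura and A.~Sakai: Ground-state search MCMC methods incorporating parallel trials; arXiv:2612.44543 (2026).

\bibitem{gg84}
S.~Geman and D.~Geman: Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images; \emph{IEEE Trans.\ Pattern Anal.\ Mach.\ Intell.} \textbf{6}, 721--741 (1984).

\bibitem{h88}
B.~Hajek: Cooling schedules for optimal annealing; \emph{Math.\ Oper.\ Res.} \textbf{13}, 311--329 (1988).

\bibitem{lp17}
D.~A.~Levin and Y.~Peres: \emph{Markov Chains and Mixing Times}, 2nd ed.; American Mathematical Society (2017).

\bibitem{l74}
W.~A.~Little: The existence of persistent states in the brain; \emph{Math.\ Biosci.} \textbf{19}, 101--120 (1974).

\bibitem{l14}
A.~Lucas: Ising formulations of many NP problems; \emph{Front.\ Phys.} \textbf{2}, 5 (2014).

\bibitem{m24}
N.~Moumeni: Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities; arXiv:2404.11432 (2024).

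\bibitem{osky19}
T.~Okuyama, T.~Sonobe, K.~Kawarabayashi and M.~Yamaoka: Binary optimization by momentum annealing; \emph{Phys.\ Rev.\ E} \textbf{100}, 012111 (2019).

\bibitem{v69}
L.~N.~Vasershtein: Markov processes over denumerable products of spaces, describing large systems of automata; \emph{Problemy Peredachi Informatsii} \textbf{5}(3), 64--72 (1969).

\end{thebibliography}

\end{document}
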